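\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spec}{spec}
\newcommand{\R}{\mathbb R}

\title{A short proof of the eigenspace criterion for uniform observability\\
of constant dynamics with real spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berkane recently proved that a constant state matrix with real spectrum,
paired with a measurable and essentially bounded output matrix, is uniformly
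observable exactly when the output matrix is persistently exciting on every
eigenspace. This paper gives a short proof by induction on the dimension.
The increments of a trajectory lie in the range of the state matrix, and one
triangle inequality on that range replaces the generalized eigenspace
decomposition, the asymptotic expansion, and the remainder estimate of the
original argument. For a constant state matrix with arbitrary spectrum, the
same induction reduces uniform observability to the sums of eigenspaces whose
eigenvalues share a real part. A shorter proof of Berkane's cascade reduction,
under its original regularity assumptions, is also included.
\end{abstract}

\noindent\emph{Key words:} Uniform observability; Persistence of excitation;
Linear time-varying systems; Invariant subspaces

\section{Introduction}

Uniform observability (UO) has been a standard hypothesis for the stability of
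Riccati observers since the work of \citet{KB61}. In several navigation
problems, the error system can be brought to the form $\dot x=Ax$, $y=C(t)x$,
where $A$ is constant and has real eigenvalues. One then wishes to deduce UO
from persistence of excitation (PE) of $C$. The difficulty is that PE concerns
fixed vectors, while UO concerns moving trajectories.

A sufficient condition of this kind was obtained by \citet[Lemma~2.7]{HS17} for
an observable constant pair whose output is multiplied by a PE weight.
\citet[Lemma~1]{BTM21} found an exact condition for an integrator chain, and
\citet[Lemma~1]{WBT22} gave a sufficient condition involving the nilpotent part
of $A$. \citet[Theorem~11]{B26} settled the real-spectrum case: for measurable,
essentially bounded $C$, UO is equivalent to PE on each eigenspace of $A$. His
proof, like the earlier argument of \citet[Appendix~C]{HS16}, expands a
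trajectory in the functions $s^ke^{\lambda s}$ and isolates the fastest-growing
term.

A related question concerns cascades in which a hidden state drives a measured
subsystem. Arguments that pass from small outputs to small output derivatives
appear in \citet{MES17}, and \citet[Proposition~6]{TBD21} use one to obtain a
sufficient condition for a measured chain. \citet[Theorem~20]{B26} proves an
exact reduction to the hidden state for any constant observable measured
subsystem, under uniform regularity assumptions on the coupling.

The main contribution of this paper is a simpler proof of the eigenspace
criterion, with unchanged hypotheses and conclusion. After the least eigenvalue
is shifted to zero, $\im A$ is a proper invariant subspace, so UO holds on it by
induction. This subspace contains every increment $e^{Ar}x-x$. It follows that
a state $x$ witnessing the failure of UO has a bounded trajectory. Such a
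trajectory is constant, and PE on $\ker A$ excludes it.

Two further results complement this proof. The induction extends to nonreal
eigenvalues, a case raised in the conclusion of \citet{B26}, provided that
eigenvalues with the same real part are tested together and their oscillations
are kept in the test. The cascade reduction also admits a shorter proof, which
retains the original strategy and simplifies its two technical steps.

Section~\ref{sec:tools} contains the definitions and one standard lemma.
Section~\ref{sec:real} proves the eigenspace criterion, compares the proof with
earlier ones, and states the extension. Section~\ref{sec:cascade} treats
cascades. The proofs of the two complementary results are placed in
Appendices~\ref{app:complex} and~\ref{app:cascade}; the main proof uses neither.

\medskip
\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces,
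$I_n$ for the identity matrix, and $\col(M_1,\ldots,M_k)$ for a vertical stack.
The kernel, range, and set of eigenvalues of $M$ are $\ker M$, $\im M$, and
$\spec(M)$. Measurability and integrals are understood in the sense of Lebesgue.

\section{Uniform observability and a standard lemma}\label{sec:tools}

Let $A$ and $C$ be measurable, essentially bounded matrix functions on
$[0,\infty)$, and let $\Phi$ be the transition matrix of
\[
 \dot x=A(t)x,\qquad y=C(t)x,\qquad x\in\R^n,\quad y\in\R^p.
\]
For $t\geq0$ and $T>0$, the size of the output produced on $[t,t+T]$ by the
state $x$ at time $t$ is
\begin{equation}
 |x|_{t,T}:=\left(\int_0^T\|C(t+s)\Phi(t+s,t)x\|^2\,ds\right)^{1/2}.
 \label{eq:seminorm}
\end{equation}
This is a seminorm in $x$. Since the coefficients are essentially bounded,
there is a constant $K_T$, independent of $t$, such that
\begin{equation}
 |x|_{t,T}\leq K_T\|x\|.
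 \label{eq:upper}
\end{equation}

\begin{defn}[Observability and excitation on a subspace]\label{def:uo}
Let $E$ be a subspace of $\R^n$. The pair $(A,C)$ is \emph{UO on $E$} if, for
some $\delta,c>0$,
\[
 |v|_{t,\delta}\geq c\|v\|,\qquad t\geq0,\quad v\in E.
\]
It is \emph{UO} if this holds with $E=\R^n$. A measurable matrix function $F$
with $n$ columns is \emph{PE on $E$} if, for some $\delta,\mu>0$,
\[
 \frac1\delta\int_t^{t+\delta}\|F(s)v\|^2\,ds\geq\mu\|v\|^2,
 \qquad t\geq0,\quad v\in E.
\]
\end{defn}

The quadratic form of the normalized observability Gramian is
$|x|_{t,\delta}^2/\delta$, so UO has its usual meaning. The next lemma is the
customary opening of a proof of UO by contradiction; see, for example,
\citet[Appendix~C]{HS16} and \citet[Proposition~6]{TBD21}.

\begin{lem}[A state with vanishing outputs]\label{lem:witness}
If $(A,C)$ is not UO, there are a unit vector $x$ and times $t_j\geq0$ such that
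\begin{equation}
 \lim_{j\to\infty}|x|_{t_j,T}=0\qquad\text{for every }T>0.
 \label{eq:witness}
\end{equation}
\end{lem}
\begin{proof}
For each integer $j\geq1$, choose $t_j\geq0$ and a unit vector $x_j$ with
$|x_j|_{t_j,j}<1/j$. Along a subsequence, $x_j$ converges to a unit vector $x$,
and $|x|_{t_j,T}\leq1/j+K_T\|x-x_j\|$ whenever $j\geq T$.
\end{proof}

\section{Constant dynamics}\label{sec:real}

From now on $A$ is constant, so $\Phi(t+s,t)=e^{As}$. Every increment of a
trajectory then lies in the range of $A$:
\begin{equation}
 e^{Ar}x-x=A\int_0^re^{As}x\,ds\in\im A.
 \label{eq:increment}
\end{equation}
This identity allows observability of the smaller system on $\im A$ to control
trajectories that start anywhere in $\R^n$.

\begin{thm}[Eigenspace criterion; {\citealp[Theorem~11]{B26}}]\label{thm:real}
Suppose that all eigenvalues of $A\in\R^{n\times n}$ are real and that
$C:[0,\infty)\to\R^{p\times n}$ is measurable and essentially bounded. Then
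$(A,C)$ is UO if and only if $C$ is PE on each eigenspace
$E_\lambda:=\ker(A-\lambda I_n)$, $\lambda\in\spec(A)$.
\end{thm}

\begin{proof}
Replacing $A$ by $A-\lambda I_n$ multiplies the integrand in
\eqref{eq:seminorm} by $e^{-2\lambda s}$, which lies between two positive
constants on $[0,T]$. Such a shift therefore does not affect UO on any
subspace. It makes the trajectories in $E_\lambda$ constant, so UO on
$E_\lambda$ is equivalent to PE of $C$ on $E_\lambda$. This proves necessity.

For sufficiency, use induction on $n$, the case $n=0$ being vacuous. Shift $A$
so that its least eigenvalue is zero. Then $\im A$ is an invariant subspace of
dimension less than $n$. The restriction of $A$ to it has real spectrum, and
its eigenspaces lie in those of $A$. By induction, $(A,C)$ is UO on $\im A$,
with some constants $\delta,c$.

Suppose that $(A,C)$ is not UO, and take $x$ and $t_j$ from
Lemma~\ref{lem:witness}. For each $r\geq0$, \eqref{eq:increment} and the
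triangle inequality give
\begin{equation}
 c\,\|e^{Ar}x-x\|
 \leq|e^{Ar}x|_{t_j+r,\delta}+|x|_{t_j+r,\delta}
 \leq|x|_{t_j,r+\delta}+K_\delta,
 \label{eq:key}
\end{equation}
where the last step uses \eqref{eq:upper} and the fact that the trajectory
leaving $x$ at time $t_j$ reaches $e^{Ar}x$ at time $t_j+r$. Letting
$j\to\infty$ yields $\|e^{Ar}x-x\|\leq K_\delta/c$ for all $r\geq0$.

Thus $x$ belongs to the $A$-invariant subspace
$\mathcal B:=\{w:\sup_{r\geq0}\|e^{Ar}w\|<\infty\}$. The matrix $A$ has no
negative eigenvalue, and $\mathcal B$ contains no eigenvector with a positive
eigenvalue, so $A$ is nilpotent on $\mathcal B$. Hence $e^{Ar}x$ is a
polynomial in $r$ that is bounded on $[0,\infty)$, and it must be constant.
This means that $x\in E_0$, and \eqref{eq:witness} contradicts UO on $E_0$.
\end{proof}

\begin{rem}[Role of the hypotheses]
Essential boundedness of $C$ makes the last term of \eqref{eq:key} independent
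of $r$. The real spectrum allows a shift after which $A$ is singular and every
bounded forward trajectory is constant. For constant $C$, the theorem is the
real-spectrum case of the eigenvector test of \citet{H69}.
\end{rem}

\subsection{Relation to the dominant-term argument}

The proof in \citet[Appendix~A]{B26} has four stages. It splits each initial
state along the generalized eigenspaces. It identifies the dominant exponent,
degree, and eigenvector in the resulting expansion of the trajectory. It then
selects a late window, depending on the state, on which the remainder is small
compared with the PE constant. Finally, it extends the resulting bound to a
neighborhood of the state and covers the unit sphere by finitely many such
neighborhoods.

Starting from Lemma~\ref{lem:witness}, as \citet{HS16} do in their setting,
dispenses with the cover but leaves the first three stages. In the proof above,
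inequality~\eqref{eq:key} takes their place. No state is decomposed, no growth
rates are compared, and no tolerance or late window is chosen. Beyond
elementary properties of invariant subspaces, the only spectral fact used is
that a matrix whose eigenvalues all vanish is nilpotent. Both proofs use
compactness of the unit sphere once, and neither gives an explicit observation
window for the full state.

\subsection{Nonreal eigenvalues}

When $A$ has nonreal eigenvalues, PE of $C$ need not imply UO, because the
sensor can rotate with the state \citep[Section~II]{HS16}.
Inequality~\eqref{eq:key} still produces a bounded trajectory, but that
trajectory may now oscillate. The relevant subspaces are therefore
\[
 \mathcal E_\sigma:=\R^n\cap
 \bigoplus_{\operatorname{Re}\lambda=\sigma}\ker(A-\lambda I_n),
 \qquad\sigma\in\R,
\]
where the kernels are taken in $\mathbb C^n$.

\begin{prop}[Arbitrary spectrum]\label{prop:complex}
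Let $A\in\R^{n\times n}$ be constant, and let $C$ be measurable and essentially
bounded. Then $(A,C)$ is UO if and only if
$t\mapsto C(t)e^{(A-\sigma I_n)t}$ is PE on $\mathcal E_\sigma$ for every real
part $\sigma$ of an eigenvalue of $A$.
\end{prop}

Appendix~\ref{app:complex} contains the proof. On $\mathcal E_\sigma$, the
factor $e^{(A-\sigma I_n)t}$ involves only constants, sines, and cosines; for
real spectrum it is the identity. Thus Jordan chains impose no additional
condition, and different real parts can be tested separately. The proposition
gives no simplification when $\mathcal E_\sigma=\R^n$, as for a skew-symmetric
matrix. In general, $\mathcal E_\sigma$ cannot be split further by frequency.

\begin{exmp}[Two frequencies with the same real part]
Let
\[
 A=\begin{bmatrix}0&0&0\\0&0&-1\\0&1&0\end{bmatrix},
 \qquad C(t)=[\cos t,\ -1,\ 0].
\]
If $v$ has the form $\col(v_1,0,0)$ or $\col(0,v_2,v_3)$, then
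$|v|_{t,\pi}^2=\frac\pi2\|v\|^2$ for every $t$. The pair is therefore UO on
each of these two invariant subspaces. It is not UO, since the trajectory
$\col(1,\cos t,\sin t)$ has zero output. A comparable interaction among
eigenvalues of equal modulus underlies the eigenvalue cycles of \citet{PS13} in
discrete-time intermittent filtering.
\end{exmp}

\section{Cascades with an observable measured subsystem}\label{sec:cascade}

The second theorem of \citet{B26} concerns the system
\begin{equation}
 \dot\xi=A_o\xi+G(t)z,\qquad\dot z=Bz,\qquad
 q=C_o\xi,\qquad y=\col(q,Dz),
 \label{eq:cascade}
\end{equation}
with $\xi\in\R^m$, $z\in\R^n$, and $q\in\R^p$. The matrices $A_o,C_o,B,D$ are
constant, $D$ may have no rows, and $(A_o,C_o)$ is observable. Let $\nu\geq1$
be the least integer for which
$\mathcal O_-:=\col(C_o,\ldots,C_oA_o^{\nu-1})$ has rank $m$. Put
$\mathcal O_+:=\col(\mathcal O_-,C_oA_o^\nu)$, and fix a constant matrix $N$
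with $\ker N=\im\mathcal O_+$. Following that paper, define
\begin{equation}
 R_0:=0,\qquad R_{k+1}:=\dot R_k+R_kB+C_oA_o^kG,\quad0\leq k<\nu,
 \label{eq:recursion}
\end{equation}
and set $\mathcal R:=\col(R_0,\ldots,R_\nu)$, $\Gamma:=N\mathcal R$, and
$F:=\col(D,\Gamma)$. When the derivatives in \eqref{eq:recursion} exist,
repeated differentiation gives $q^{(k)}=C_oA_o^k\xi+R_kz$ for $k\leq\nu$. Hence
\begin{equation}
 Q:=\col(q,\dot q,\ldots,q^{(\nu)})=\mathcal O_+\xi+\mathcal Rz,
 \qquad NQ=\Gamma z.
 \label{eq:stack}
\end{equation}

\begin{thm}[Cascade reduction; {\citealp[Theorem~20]{B26}}]\label{thm:cascade}
In the setting above, suppose that the derivatives in \eqref{eq:recursion}
exist, that $G$ and $\mathcal R$ are continuous and bounded on $[0,\infty)$,
and that $R_\nu$ is uniformly continuous there. Then \eqref{eq:cascade} is UO
if and only if $(B,F)$ is UO.
\end{thm}

The proof in Appendix~\ref{app:cascade} keeps two ideas from
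\citet[Appendix~C]{B26}: the passage from small outputs to small derivatives,
and the choice of initial state in the converse. A difference quotient replaces
the Arzel\`a--Ascoli extraction in the first step. In the second, injectivity
of one constant matrix replaces the computation and factorization of the
transformed dynamics.

\section{Conclusion}

For constant dynamics with real spectrum and a measurable, essentially bounded
output matrix, the eigenspace criterion follows from induction and one estimate
on the increments of a trajectory. With arbitrary spectrum, the same estimate
reduces UO to the subspaces $\mathcal E_\sigma$. These arguments are
qualitative. They leave open how the observation window and the Gramian bound
depend on $A$, the bound on $C$, and the excitation constants.

\appendix

\section{Proof of Proposition~\ref{prop:complex}}\label{app:complex}

\begin{proof}
Fix $\sigma$ and shift $A$ so that $\sigma=0$. On $\mathcal E_0$, the matrix
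$A$ is diagonalizable over $\mathbb C$ with imaginary eigenvalues, so $e^{At}$
and its inverse are uniformly bounded bijections of $\mathcal E_0$. Since
\[
 \int_t^{t+\delta}\|C(s)e^{As}v\|^2\,ds=|e^{At}v|_{t,\delta}^2,
\]
the stated PE condition is equivalent to UO on $\mathcal E_\sigma$. This gives
necessity. It remains to show, by induction on $n$, that UO on every
$\mathcal E_\sigma$ implies UO.

Shift $A$ so that the least real part of an eigenvalue is zero. Choose an
eigenvalue $i\omega$ with $\omega\in\R$, and $h>0$ with $e^{i\omega h}=1$. Then
$V:=\im(e^{Ah}-I_n)$ is a proper $A$-invariant subspace. The subspaces
$\mathcal E_\sigma$ of $A|_V$ lie in those of $A$, so UO holds on $V$ by
induction. Suppose that $(A,C)$ is not UO, and take $x$ from
Lemma~\ref{lem:witness}. For $r=h,2h,\ldots$, the increment $e^{Ar}x-x$ lies in
$V$, so \eqref{eq:key} bounds the trajectory at these times. It is then bounded
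on $[0,\infty)$, that is, $x\in\mathcal B$.

All forward trajectories in the complexification of $\mathcal B$ are bounded.
The eigenvalues of $A|_{\mathcal B}$ therefore have real part zero. Moreover,
this complexification contains no chain $Aw=\lambda w+u$, $Au=\lambda u$ with
$u\ne0$, since $e^{Ar}w=e^{\lambda r}(w+ru)$ would be unbounded. Thus
$A|_{\mathcal B}$ is diagonalizable over $\mathbb C$ and $x\in\mathcal E_0$.
Now \eqref{eq:witness} contradicts UO on $\mathcal E_0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cascade}}\label{app:cascade}

\begin{proof}
\emph{Sufficiency.}
Suppose that $(B,F)$ is UO and the cascade is not. Take a unit state
$\col(\xi_0,z_0)$ and times $t_j$ from Lemma~\ref{lem:witness}. Let $q_j$ and
$Q_j$ be the signals generated from this state at time $t_j$, written as
functions of the elapsed time $s$. Then $De^{Bs}z_0\equiv0$, and $q_j\to0$ in
$L^2(0,T)$ for every $T$.

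By \eqref{eq:recursion}, $\dot R_k$ is bounded for $k<\nu$, so $\mathcal R$ is
uniformly continuous as well as bounded. The states and their derivatives are
bounded on each interval $[0,T+1]$, uniformly in $j$. By \eqref{eq:stack}, the
functions $Q_j$ have a common modulus of continuity $\omega_T$ there. For
$k<\nu$ and $0<h\leq1$, the quotient $(q_j^{(k)}(s+h)-q_j^{(k)}(s))/h$ is the
average of $q_j^{(k+1)}$ over $[s,s+h]$, and hence
\[
 \|q_j^{(k+1)}\|_{L^2(0,T)}
 \leq\frac2h\|q_j^{(k)}\|_{L^2(0,T+1)}+\sqrt T\,\omega_T(h).
\]
Letting $j\to\infty$ and then $h\to0$ shows, by induction on $k$, that
$Q_j\to0$ in $L^2(0,T)$ for every $T$. The same then holds for
$F(t_j+s)e^{Bs}z_0=\col(0,NQ_j(s))$, and UO of $(B,F)$ forces $z_0=0$.
Consequently, $q_j(s)=C_oe^{A_os}\xi_0$ does not depend on $j$ and must vanish
identically. Observability gives $\xi_0=0$, a contradiction.

\emph{Necessity.}
Let $L$ be a left inverse of $\mathcal O_-$, and put
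$\Lambda:=[L\ \ 0_{m\times p}]$, so that $\Lambda\mathcal O_+=I_m$. Since
$\ker N=\im\mathcal O_+$, the matrix $\col(\Lambda,N)$ is injective. By
\eqref{eq:stack}, there is thus a constant $a>0$ such that, along every
trajectory,
\begin{equation}
 \|Q\|\leq a\bigl(\|\eta\|+\|\Gamma z\|\bigr),
 \qquad\text{where }\eta:=\Lambda Q=\xi+\Lambda\mathcal Rz.
 \label{eq:injective}
\end{equation}
Because $\dot\eta=L\col(\dot q,\ldots,q^{(\nu)})$, it follows that
$\|\dot\eta\|\leq b(\|\eta\|+\|\Gamma z\|)$ with $b:=a\|L\|$.

Suppose that the cascade is UO with constants $\delta,c$. Given $t\geq0$ and
$z(t)=z_0$, choose $\xi(t)$ so that $\eta(t)=0$. On $J:=[t,t+\delta]$, the
Gronwall and Cauchy--Schwarz inequalities give
$\|\eta\|_{L^2(J)}\leq b\delta e^{b\delta}\|\Gamma z\|_{L^2(J)}$. Then
\eqref{eq:injective} yields $\|q\|_{L^2(J)}\leq\kappa\|\Gamma z\|_{L^2(J)}$,
where $\kappa:=a(1+b\delta e^{b\delta})$. Therefore
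\[
 c\|z_0\|\leq\|y\|_{L^2(J)}\leq\max\{1,\kappa\}\,\|Fz\|_{L^2(J)}.
\]
The constants do not depend on $t$ or $z_0$, so $(B,F)$ is UO.
\end{proof}

\end{document}
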